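# The Error Term as an Accelerator in a Projection Scheme for Strongly Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the error term in the projection scheme of Wei and Zhou can make the scheme faster. The scheme is started at the origin of a smooth, uniformly convex space whose Lyapunov functional is symmetric up to a constant, such as a Hilbert space, $L^p$ or $W^{1,p}$ with $1<p<\infty$. For strongly monotone operators, an explicit choice of errors gives the rate $\exp(-c\sigma\sqrt n)$, where $\sigma$ is the normalized monotonicity constant. This is optimal up to the constant $c$: for each small $\sigma$ there is an affine operator on $\ell^2$ for which no choice of errors and relaxation parameters does better. For the same operator, the error-free scheme with the usual parameters converges at most polynomially fast. The rate $\exp(-c\sqrt n)$ is also obtained for polyhedral operators on Euclidean spaces.

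**Keywords** maximal monotone operator; hybrid projection method; Lyapunov functional; rate of convergence.

**MR(2020) Subject Classification** 47H05; 47J25; 65K15

## 1. Introduction and preliminaries

Hybrid projection methods obtain strong convergence by projecting the starting point onto the intersection of two half-spaces. They go back to Haugazeau [2] and were developed for monotone and nonexpansive operators in [3–6]; see the survey [7]. Less is known about their speed. The closest result we know is due to Pang [8]. Under a linear error bound in Euclidean space, he proved the rate $O(n^{-1/2})$ for the iterates and $O(1/n)$ for the objective value, and showed that the latter is attained. In contrast, the proximal point method converges linearly for strongly monotone operators in Hilbert space [9].

Wei and Zhou [1] introduced a hybrid scheme in Banach spaces in which an error vector enters both the proximal step and the inequality defining the half-space. They regard this vector as a perturbation. We regard it as a control, and ask: *can the errors help, and how fast can the scheme be made to converge?*

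The errors turn out only to move the half-space outwards, so that it cuts off less. Nevertheless they can help a great deal. Let $m$ be the constant of strong monotonicity, $r$ the resolvent parameter, and $\sigma=\min\{rm,1\}$. For the scheme started at $0$ we prove the following.

- In the spaces of Definition 1.1, an explicit rule for the errors, which does not involve $m$, gives the rate $O(e^{-c\sigma\sqrt n})$. Here $c$ depends only on the space (Theorem 2.1).
- For $\sigma\le 1/16$ there is an affine operator on $\ell^2$ for which the distance to the zero is eventually at least $e^{-30\sigma\sqrt n}$. This holds for all errors, all relaxation parameters and all resolvent parameters $r_n\le r$. Without errors, and with the usual parameters, the distance is not even $o(n^{-3})$ (Theorem 2.2).
- For polyhedral operators on Euclidean spaces, which may have many zeros, the same rule finds the zero of least norm at a rate $O(e^{-c\sqrt n})$ (Theorem 2.3).

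The weak continuity of the duality mapping assumed in [1] is not needed. The upper bounds use the classical Browder–Tikhonov regularization [10]. The lower bound combines a shift operator, as is customary in complexity theory [11], with an estimate of Bernstein–Walsh type. A related effect is known for the Frank–Wolfe method, where prescribed steps can outperform line search [12].

Throughout, $E$ is a real smooth and uniformly convex Banach space, $J$ is its normalized duality mapping, and
$$\varphi(u,v)=\|u\|^2-2\langle u,Jv\rangle+\|v\|^2 .$$
For a maximal monotone $A\subset E\times E^*$ put $Q_r^A=(J+rA)^{-1}J$. The generalized projection $Q_C0$ of the origin onto a nonempty closed convex set $C$ is the point of least norm in $C$. For $u,v\ne0$ write $\hat u=u/\|u\|$ and $\delta(u,v)=1-\langle\hat u,J\hat v\rangle\ge 0$. Then
$$\varphi(u,v)=(\|u\|-\|v\|)^2+2\|u\|\|v\|\,\delta(u,v).\tag{1.1}$$

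**Lemma 1.1** (see [1, Lemmas 1.2, 1.6, 1.7]) *Let $A$ be maximal monotone.*

(i) *$A^{-1}0$ is closed and convex. If $v_n\rightharpoonup v$, $v_n^*\in Av_n$ and $v_n^*\to0$, then $v\in A^{-1}0$.*

(ii) *$\varphi(v,Q_r^Ax)\le\varphi(v,x)$ for $v\in A^{-1}0$ and $x\in E$.*

(iii) *A point $v\in C$ equals $Q_C0$ if and only if $\langle u-v,Jv\rangle\ge0$ for all $u\in C$.*

**Definition 1.1** *Let $K\ge1$. The space $E$ is $K$-symmetric if $\varphi(u,v)\le K\varphi(v,u)$ for all $u,v\in E$.*

Such approximate symmetry of Bregman distances is studied in [13, 14]. The next two lemmas are of a known type (compare [13–15]), and we include their short proofs.

**Lemma 1.2** *Hilbert spaces are $1$-symmetric. For $1<p<\infty$, every closed subspace of $L^p(\Omega;\mathbb R^k)$ is $K$-symmetric for some $K$. This includes $W^{1,p}(\Omega)$ and $W_0^{1,p}(\Omega)$.*

**Proof** The Hilbert case is clear. In $L^p$ it suffices by (1.1) to consider unit vectors. For these, $\delta(u,v)=\int_\Omega D(u,v)$, where
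$$D(a,b)=|a|^p/p+(1-1/p)|b|^p-|b|^{p-2}a\cdot b .$$
The function $D$ is continuous, $p$-homogeneous and positive off the diagonal. Near each nonzero point of the diagonal it is comparable to $|a-b|^2$. Compactness of the unit sphere of $\mathbb R^{2k}$ gives $D(a,b)\le KD(b,a)$. The property passes to subspaces. □

**Lemma 1.3** *Let $E$ be $K$-symmetric and $\theta=1/(K+1)$. If $\|u\|,\|v\|\le2$, then $\|u-v\|$ and $\|Ju-Jv\|$ are at most $6\varphi(u,v)^\theta$.*

**Proof** For a unit vector $e$ let $\psi(s)=\varphi(v+se,v)$. Then
$$s\psi'(s)=\varphi(v+se,v)+\varphi(v,v+se)\le(K+1)\psi(s).$$
So $\psi(s)/s^{K+1}$ is nonincreasing. As $\psi(6)\ge1$, we get $\psi(s)\ge(s/6)^{K+1}$ for $0<s\le6$, which is the first estimate. The Lyapunov functional of $E^*$ satisfies $\varphi_*(Jv,Ju)=\varphi(u,v)$, so the same argument in $E^*$ gives the second. □

**Lemma 1.4** (Hoffman [16]) *Let $C$ be a polyhedron in a Euclidean space and $L$ an affine map with $C\cap L^{-1}0\neq\emptyset$. There is $\kappa$ such that $\operatorname{dist}(u,C\cap L^{-1}0)\le\kappa\|Lu\|$ for all $u\in C$.*

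## 2. Main results

Let $A$ be maximal monotone with $A^{-1}0\ne\emptyset$, and let $\bar x$ be its zero of least norm. Given $r_n>0$, $\alpha_n,\beta_n\in[0,1]$ and errors $e_n\in E$, the scheme of [1] started at the origin is
$$\begin{cases}
x_0=0,\qquad y_n=Q^A_{r_n}x_n,\\
Jz_n=\alpha_nJx_n+(1-\alpha_n)\big(\beta_nJy_n+(1-\beta_n)Je_n\big),\\
H_n=\{v:\varphi(v,z_n)\le(\alpha_n+\beta_n-\alpha_n\beta_n)\varphi(v,x_n)+(1-\alpha_n)(1-\beta_n)\varphi(v,e_n)\},\\
W_n=\{v:\langle v-x_n,Jx_n\rangle\ge0\},\\
x_{n+1}=Q_{H_n\cap W_n}0 .
\end{cases}\tag{2.1}$$
In a Hilbert space any starting point is reduced to $0$ by translation. In other spaces we treat only $x_0=0$. Put $\rho_n=\|x_n\|$.

**Lemma 2.1** *The scheme is well defined, $\bar x\in H_n\cap W_n$, and*
$$\varphi(x_{n+1},x_n)\le\rho_{n+1}^2-\rho_n^2,\qquad \varphi(\bar x,x_n)\le\|\bar x\|^2-\rho_n^2 .\tag{2.2}$$
*Moreover, for some $d_n\in[0,\frac12\varphi(x_n,y_n)]$, the iterate $x_{n+1}$ is the point of least norm in*
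$$W_n\cap\{v:\langle v-x_n,Jy_n-Jx_n\rangle\ge d_n\}.$$
*If $E$ is a Hilbert space and $\beta_n=1$, one can take $d_n=\frac12(1-\alpha_n)\|x_n-y_n\|^2$.*

**Proof** Let $b=(1-\alpha_n)\beta_n$ and $c=(1-\alpha_n)(1-\beta_n)$. By convexity of the squared norm of $E^*$,
$$V:=\alpha_n\|x_n\|^2+b\|y_n\|^2+c\|e_n\|^2-\|z_n\|^2\ge0 .$$
Since $\varphi(v,z_n)=\alpha_n\varphi(v,x_n)+b\varphi(v,y_n)+c\varphi(v,e_n)-V$, we have
$$H_n=\{v: b\,(\varphi(v,y_n)-\varphi(v,x_n))\le V\}.$$
Lemma 1.1 and induction give $\bar x\in H_n\cap W_n$. Every $v\in W_n$ satisfies $\varphi(v,x_n)\le\|v\|^2-\rho_n^2$, and (2.2) follows.

If $x_n\in H_n$, then $x_{n+1}=x_n$ and we take $d_n=0$. Otherwise $b>0$, and the identity
$$\varphi(v,y_n)-\varphi(v,x_n)=\varphi(x_n,y_n)-2\langle v-x_n,Jy_n-Jx_n\rangle$$
gives $d_n=\frac12(\varphi(x_n,y_n)-V/b)>0$. In a Hilbert space with $\beta_n=1$ we have $V=\alpha_n(1-\alpha_n)\|x_n-y_n\|^2$. □

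Thus the errors affect only the depth $d_n$ of the cut. Our rule makes a full cut when $n$ is a perfect square, and shallow cuts in between:
$$r_n=r,\quad\alpha_n=0,\quad e_n=0,\quad
\beta_n=\begin{cases}1-\Big(1-\dfrac{\|x_n\|}{\|y_n\|}\Big)^2&\text{if $n$ is not a square and }0<\|x_n\|<2\|y_n\|,\\ 1&\text{otherwise.}\end{cases}\tag{2.3}$$
With this rule,
$$H_n=\{v:2\langle v,Jy_n-Jx_n\rangle\ge\beta_n\|y_n\|^2-\|x_n\|^2\}.\tag{2.4}$$
The shallow cuts will make $x_n$ and $y_n$ almost parallel. A full cut then increases $\rho_n$ by a fixed fraction of $\|y_n\|-\rho_n$.

If $\bar x=0$, all iterates vanish. Otherwise we may replace $A$ by $v\mapsto r\|\bar x\|^{-1}A(\|\bar x\|v)$. So in the following lemmas and in all proofs we assume $r=1$ and $\|\bar x\|=1$.

**Lemma 2.2** *If $E$ is $K$-symmetric and (2.3) is used, then $x_n\to\bar x$, $y_n\to\bar x$ and $\beta_n\to1$.*

**Proof** By (2.2), $\rho_n$ increases to a limit $\rho\le1$ and $\varphi(x_{n+1},x_n)\to0$. Also $\varphi(\bar x,y_n)\le\varphi(\bar x,x_n)\le1$, so $\|y_n\|\le2$.

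For square $n$ we have $\varphi(x_{n+1},y_n)\le\varphi(x_{n+1},x_n)$. By Lemma 1.3, both $x_n-y_n$ and $Jx_n-Jy_n\in Ay_n$ tend to $0$ along the squares. A weak cluster point of $\{x_{k^2}\}$ is therefore a zero of norm at most $\rho$, and so $\rho=1$. Now (2.2) and Lemma 1.3 give the assertions. □

**Lemma 2.3** *In the setting of Lemma 2.2, let $n$ be large and not a square, and put $\nu=\rho_n/\rho_{n+1}$. There is $t$ with $1/(K^2+K+1)\le t\le1$ such that*
$$\nu J\hat x_{n+1}=(1-t)J\hat x_n+tJ\hat y_n,\qquad 1-\nu\le t\,\delta(x_n,y_n).$$
*In a Hilbert space, $x_{n+1}=\rho_n(\hat x_n+\hat y_n)/(1+\langle\hat x_n,\hat y_n\rangle)$.*

**Proof** Write $x,y,\rho$ for $x_n,y_n,\rho_n$. By (2.4),
$$H_n=\{v:\langle v,Jy-Jx\rangle\ge\rho(\|y\|-\rho)\}.$$
If $\hat x=\hat y$, then $x_{n+1}=x$ and we take $t=1$.

Otherwise choose $t\in[0,1]$ to minimize $\|(1-t)J\hat x+tJ\hat y\|$, and call the minimum $\nu'$. Strict convexity of $E^*$ gives $0<t<1$, and $\nu'>0$ for large $n$. Write $(1-t)J\hat x+tJ\hat y=\nu'Jw$ with $\|w\|=1$. Differentiation in $t$ gives $\langle w,J\hat x\rangle=\langle w,J\hat y\rangle=\nu'$, so $\rho w/\nu'\in H_n\cap W_n$.

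Every $v\in H_n\cap W_n$ satisfies $\langle v,J\hat x\rangle\ge\rho$ and, on adding the two constraints, $\langle v,J\hat y\rangle\ge\rho$. Hence $\nu'\|v\|\ge\rho$. This proves $x_{n+1}=\rho w/\nu'$ and $\nu'=\nu$.

Pair $\nu Jw$ with $\hat x$ and with $\hat y$. Since $\delta(w,y)=1-\nu$, we obtain
$$t\delta(x,y)=1-\nu+\nu\delta(x,w)\ge1-\nu,$$
$$(1-t)\delta(y,x)=1-\nu+\nu\delta(y,w)\le(K+1)(1-\nu).$$
As $\delta(x,y)\le K\delta(y,x)$, these give $1-t\le K(K+1)t$. In a Hilbert space $t=1/2$, which yields the last formula. □

**Lemma 2.4** *For every $R\in(0,1)$ there is $q$ with $R<\|q\|\le1$ such that*
$$-(\|q\|-R)J\hat q\in Aq,\qquad\varphi(\bar x,q)\le1-R^2 .$$

**Proof** For $\mu>0$ let $q_\mu=Q^A_{1/\mu}0$ and $b(\mu)=\|q_\mu\|>0$, so that $-\mu Jq_\mu\in Aq_\mu$. Monotonicity gives $\langle\bar x-q_\mu,Jq_\mu\rangle\ge0$. Hence $\varphi(\bar x,q_\mu)\le1-b(\mu)^2$ and $b(\mu)\le1$. It also gives
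$$(b(\mu)-b(\mu'))(\mu b(\mu)-\mu'b(\mu'))\le0 .$$
Thus $b(\mu)/b(\mu')$ lies between $1$ and $\mu'/\mu$, and $b$ is continuous. As $\mu\to0$, weak cluster points of $q_\mu$ are zeros, so $b(\mu)\to1$. Choose $\mu\in(0,1)$ with $(1-\mu)b(\mu)=R$ and let $q=q_\mu$. □

We call $A$ *strongly monotone near $\bar x$ with constant $m>0$* if
$$\langle u-v,u^*-v^*\rangle\ge m\langle u-v,Ju-Jv\rangle\tag{2.5}$$
for all $u,v$ in a neighbourhood of $\bar x$ and all $u^*\in Au$, $v^*\in Av$. In a Hilbert space this is the usual notion.

**Theorem 2.1** *Let $E$ be $K$-symmetric and let $\{x_n\}$ be generated by (2.1) and (2.3). Then $x_n\to\bar x$. If (2.5) holds and $\sigma=\min\{rm,1\}$, then*
$$\|x_n-\bar x\|=O\big(e^{-c_K\sigma\sqrt n}\big),\qquad c_K=\frac1{6(K+1)^2(K^2+K+1)} .$$

**Proof** Convergence is Lemma 2.2. For the rate we may assume $\rho_n<1$ for all $n$, by (2.2). Let $k$ be large, $N=(k+1)^2$ and $R=\rho_N$. Take $q$ from Lemma 2.4 and put $b=\|q\|$. For $k^2<n\le N$ set
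$$D_n=\delta(q,x_n),\qquad T_n=R-\rho_n .$$
As $k\to\infty$, the points $q,x_n,y_n$ tend to $\bar x$ uniformly for these $n$, so (2.5) applies to $q$, $y_n$ and $\bar x$. Let $\gamma=\sigma/(6(K^2+K+1))$ and $\theta=1/(K+1)$.

*Step 1. $b-R\ge\sigma(1-R)/2$.*

Applying (2.5) to $q$ and $\bar x$ gives
$$(b-R)(1-b)\ge(b-R)\langle\bar x-q,J\hat q\rangle\ge\sigma(1-b)^2 .$$
Hence $b-R\ge\sigma(1-b)$, that is, $(1+\sigma)(b-R)\ge\sigma(1-R)$.

*Step 2. $D_N\le e^{-2\gamma k}$.*

Write $x,y,\rho$ for $x_n,y_n,\rho_n$, and let $a=\|y\|$. Since $Jx-Jy\in Ay$ and $RJ\hat q-Jq\in Aq$, (2.5) gives
$$\langle y-q,Jx-RJ\hat q\rangle\ge(1+\sigma)\langle y-q,Jy-Jq\rangle .$$
The left side equals
$$(b-a)T_n-a\rho\,\delta(y,x)+b\rho D_n+aR\,\delta(y,q),$$
and the pairing on the right equals $(a-b)^2+ab\,\delta(y,q)+ab\,\delta(q,y)$. Because $R\le b$, the terms with $\delta(y,q)$ may be discarded. Using $2(b-a)T_n\le(a-b)^2+T_n^2$, we find
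$$(1+\sigma)ab\,\delta(q,y)+a\rho\,\delta(y,x)+\tfrac12(a-b)^2\le b\rho D_n+\tfrac12T_n^2 .\tag{2.6}$$
Divide by $(1+\sigma)ab$. As $a,b,\rho\to1$ and $\frac12\le\frac1{1+\sigma}\le1-\frac\sigma2$, for large $k$ we get
$$\delta(q,y)+\tfrac13\delta(y,x)\le(1-\sigma/3)D_n+T_n^2 .$$
For $n<N$, Lemma 2.3 gives $\nu(1-D_{n+1})=1-(1-t)D_n-t\delta(q,y)$. This number is positive and $\nu\le1$, so
$$D_{n+1}\le(1-t)D_n+t\delta(q,y).$$
The same lemma gives
$$T_n-T_{n+1}\le1-\nu\le Kt\,\delta(y,x).$$
With $c=1/(3K)$, the last three displays yield
$$D_{n+1}+c(T_n-T_{n+1})\le(1-2\gamma)D_n+T_n^2 .$$
For large $k$ we have $T_n\le c\gamma$, and therefore
$$D_{n+1}-cT_{n+1}\le(1-\gamma)(D_n-cT_n).$$
There are $2k$ such steps, $D_{k^2+1}\le1$, and $T_N=0$. This proves Step 2.

*Step 3. The full cut at time $N$.*

Let $\varepsilon=e^{-\gamma\theta k}$, $a=\|y_N\|$ and $\omega=\|J\hat y_N-J\hat x_N\|$. By (2.6) with $n=N$, both $\delta(y_N,x_N)$ and $(a-b)^2$ are at most $2D_N$. Since $\theta\le1/2$, Step 2 and Lemma 1.3 give $\omega\le12\varepsilon^2$ and $|a-b|\le2\varepsilon^2$.

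Suppose that $\sigma(1-R)\ge32\varepsilon$. By Step 1,
$$g:=a-R\ge\sigma(1-R)/4\ge8\varepsilon,$$
so $\omega\le g^2/4$. Now $\beta_N=1$ and $\|Jy_N-Jx_N\|\le g+\omega$. Hence (2.4) gives
$$g(R+g/2)\le\langle x_{N+1},Jy_N-Jx_N\rangle\le\rho_{N+1}g+\omega .$$
It follows that $\rho_{N+1}\ge R+g/4\ge R+\sigma(1-R)/16$.

Put $h_k=1-\rho_{k^2+1}\ge1-R$. Whether or not $\sigma(1-R)\ge32\varepsilon$, we conclude that
$$h_{k+1}\le(1-\sigma/16)h_k+2e^{-\gamma\theta k}.$$
Since $\gamma\theta\le\sigma/36$, this implies $h_k=O(e^{-\gamma\theta k})$. By (2.2), $\varphi(\bar x,x_n)=O(e^{-\gamma\theta\sqrt n})$. Lemma 1.3 finishes the proof, because $\gamma\theta^2=c_K\sigma$. □

**Remark 2.1** Let $\Omega$ be bounded, $E=W_0^{1,p}(\Omega)$ with norm $\|\nabla u\|_p$, and $Au=-\Delta_pu-f$ with $0\ne f\in E^*$. For $a=\|u\|>0$ and $b=\|v\|>0$,
$$\langle u-v,Au-Av\rangle=(a-b)(a^{p-1}-b^{p-1})+ab^{p-1}\delta(u,v)+a^{p-1}b\,\delta(v,u).$$
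So (2.5) holds near $\bar x\neq0$, and Theorem 2.1 applies for every $1<p<\infty$.

The next theorem shows that neither $\sqrt n$ nor the factor $\sigma$ can be improved in general, and that the errors are responsible for the gain.

**Theorem 2.2** *Let $r>0$ and $0<\sigma\le1/16$. There is a continuous affine operator $A$ on $\ell^2$, strongly monotone with constant $\sigma/r$, for which the scheme (2.1) has the following properties.*

(i) *For all sequences $\alpha_n,\beta_n\in[0,1]$, $e_n\in\ell^2$ and $r_n\in(0,r]$, we have $\|x_n-\bar x\|\ge e^{-30\sigma\sqrt n}$ for all sufficiently large $n$.*

(ii) *If $r_n=r$ and $\beta_n=1$ for all $n$, and $\limsup\alpha_n<1$, then $\limsup n^3\|x_n-\bar x\|>0$.*

**Proof** *Step 1. The operator.*

Identify $\ell^2$ with the space of power series $v(\xi)=\sum v_j\xi^j$ with real square-summable coefficients. Put
$$\tau=\sqrt{1-8\sigma},\qquad b(\xi)=\frac{1-\tau\xi}4,\qquad\bar x(\xi)=\frac{\sqrt{1-\tau^2}}{1-\tau\xi}.$$
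Then $\|\bar x\|=1$ and $\langle v,\bar x\rangle=\sqrt{1-\tau^2}\,v(\tau)$. Let $B$ be multiplication by $b$. Since multiplication by $\xi$ is an isometry, $\|B\|\le1/2$ and
$$\langle Bv,v\rangle=2\|Bv\|^2+\sigma\|v\|^2 .$$
In particular, $\|I-sB\|\le1$ for $s\in[0,1]$. Define
$$Av=B(I-B)^{-1}(v-\bar x).$$
It is $\sigma$-strongly monotone, because $\langle Bv,(I-B)v\rangle\ge\sigma\|v\|^2\ge\sigma\|(I-B)v\|^2$.

Write $u_n=\bar x-x_n$ and $g_n=y_n-x_n$. Solving the resolvent equation gives $g_n=r_nBv$, where $v=(I-(1-r_n)B)^{-1}u_n$ and $\|u_n\|\le\|v\|\le2\|u_n\|$. Thus
$$\langle g_n,u_n\rangle=r_n\big((1+r_n)\|Bv\|^2+\sigma\|v\|^2\big).$$
Using also $b(\tau)=2\sigma\le1/8$ and $\langle u_n,\bar x\rangle\ge0$, we obtain
$$\|g_n\|\le\|u_n\|,\qquad\langle g_n,u_n\rangle\ge2\|g_n\|^2+\sigma r_n\|u_n\|^2,\qquad\langle g_n,\bar x\rangle\le3\sigma r_n\langle u_n,\bar x\rangle .\tag{2.7}$$

If $\lim\rho_n<1$, both assertions are trivial. So assume $\rho_n\to1$; then $u_n\to0$. By Lemma 2.1 we have $0\le d_n\le\|g_n\|^2$, and there are Lagrange multipliers $a_n,s_n\ge0$ with
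$$x_{n+1}=a_nx_n+s_ng_n,\qquad a_n\langle x_{n+1}-x_n,x_n\rangle=0,\qquad s_n(\langle x_{n+1}-x_n,g_n\rangle-d_n)=0 .\tag{2.8}$$
Put $\lambda_n=\sigma r_ns_n$. As $x_{n+1}\in W_n$, we have $(1-a_n)\rho_n^2\le s_n\langle g_n,x_n\rangle$. Also $\langle g_n,x_n\rangle\le\langle g_n,\bar x\rangle$. Hence, for large $n$,
$$a_n\ge1-4\lambda_n\|u_n\| .\tag{2.9}$$

*Step 2. Large multipliers are rare:*
$$\sum_{j<n}\log(1+\lambda_j/4)\le16\sigma n+O(1).\tag{2.10}$$

The product $b\bar x$ is a positive constant $b_0$, and
$$g_n=\frac{r_n(b_0-bx_n)}{1-(1-r_n)b}.$$
The denominator is a positive multiple of $1+c_n\xi$ with $0\le c_n\le1/3$. By induction, $x_n=P_n/\prod_{j<n}(1+c_j\xi)$, where $P_n$ is a polynomial of degree at most $n$. In particular $u_n\ne0$, since $\bar x$ has a positive pole.

We evaluate these rational functions at $\zeta=\tau^{-2}>1$. The function $F(\xi)=\xi^nP_n(1/\xi)/\prod_{j<n}(1+c_j\xi)$ has the same modulus as $x_n$ on the unit circle, so $\|F\|\le1$. Therefore
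$$|x_n(\zeta)|=|F(1/\zeta)|\prod_{j<n}\frac{\zeta+c_j}{1+c_j\zeta}\le(1-\zeta^{-2})^{-1/2}\zeta^n .$$

On the other hand, $-b(\zeta)=(1/\tau-1)/4\in[\sigma,1]$. So $x_n(\zeta)\ge0$ implies $g_n(\zeta)>\sigma r_nx_n(\zeta)/2$. By induction, $x_n(\zeta)>0$ whenever $x_n\ne0$. For large $n$, (2.9) now gives
$$x_{n+1}(\zeta)\ge(a_n+\lambda_n/2)x_n(\zeta)\ge(1+\lambda_n/4)x_n(\zeta).$$
Comparing the two bounds and using $\log\zeta\le16\sigma$ proves (2.10).

*Step 3. Progress requires large multipliers.*

Let $w_n=\langle u_n,x_n\rangle$, so that $0\le w_n\le\|u_n\|$. By (2.8) and (2.7),
$$w_{n+1}=a_nw_n+s_n(\langle g_n,u_n\rangle-d_n)\ge a_nw_n+\lambda_n\|u_n\|^2 .$$
By induction, $w_n>0$ whenever $x_n\ne0$. For large $n$, (2.9) gives
$$w_{n+1}\ge w_n-\lambda_n\|u_n\|(4w_n-\|u_n\|)\ge w_n-4\lambda_nw_n^2 .\tag{2.11}$$
We claim that also, for large $n$,
$$w_{n+1}\ge(1-7\sigma)w_n .\tag{2.12}$$
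Suppose $w_{n+1}<w_n$. Then $\|u_n\|<4w_n$ by (2.11). Moreover $a_n<1$, so $\langle g_n,x_n\rangle>0$. Thus $y_n$ satisfies both constraints in Lemma 2.1, and (2.7) gives
$$\Delta:=\rho_{n+1}^2-\rho_n^2\le2\langle g_n,x_n\rangle+\|g_n\|^2\le2\langle g_n,\bar x\rangle\le6\sigma(w_n+\|u_n\|^2).$$
Since $x_{n+1}\in W_n$ and $\|x_{n+1}-x_n\|^2\le\Delta$,
$$w_n-w_{n+1}=\Delta-\langle x_{n+1}-x_n,x_n+u_n\rangle\le\Delta+\sqrt\Delta\,\|u_n\|\le6\sigma w_n+O(w_n^{3/2}).$$
This proves (2.12).

*Step 4. Proof of* (i).

Let $L_n=\log(1/w_n)$, which tends to $\infty$. If $\lambda_n\le w_n^{-1/2}$, then (2.11) gives $L_{n+1}^2-L_n^2\le o(1)$.

If $\lambda_n>w_n^{-1/2}$, then $\log(1+\lambda_n/4)\ge L_n/2-\log4$, while (2.12) gives $L_{n+1}\le L_n+13\sigma$. Thus, for large $n$,
$$L_{n+1}^2-L_n^2\le26\sigma L_n+1\le53\sigma\log(1+\lambda_n/4).$$
Summing and using (2.10), we get $L_n^2\le848\sigma^2n+o(n)$. As $\|u_n\|\ge w_n$, assertion (i) follows.

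*Step 5. Proof of* (ii).

Suppose $\|u_n\|=o(n^{-3})$. Below, $n$ is large, and $c,C$ denote positive constants independent of $n$. We have $g_n=Bu_n\neq0$, and $d_n\ge c\|g_n\|^2$ by Lemma 2.1. Write $g_n=\mu_nx_n+f_n$ with $f_n\perp x_n$. Then $|\mu_n|\le1$, and $f_n$ is a polynomial of degree at most $n+1$.

Every polynomial $f$ of degree at most $n+1$ satisfies
$$\|(t_0+t_1\xi)f\|\ge\frac{\max\{|t_0|,|t_1|\}}{n+2}\|f\|\qquad(t_0,t_1\in\mathbb R).\tag{2.13}$$
Indeed, if $t_0=1\ge|t_1|$, then $f$ is recovered from $(1+t_1\xi)f$ by multiplying by $\sum_{j=0}^{n+1}(-t_1\xi)^j$ and truncating. The other cases follow by scaling and by reversing the coefficients.

Assume $a_n>0$. Then (2.8) gives $x_{n+1}=x_n+s_nf_n$, $a_n=1-s_n\mu_n$ and $s_n\|f_n\|^2=d_n$. Consequently
$$g_{n+1}=\mu_nx_{n+1}+\Phi,\qquad \Phi=(a_n-s_nB)f_n=\big(a_n-s_n/4+s_n\tau\xi/4\big)f_n .$$
Put $\Lambda=(1+s_n)\|f_n\|\ge2\sqrt{d_n}$. Then $\|\Phi\|\le C\Lambda$ and $\|g_{n+1}\|\le\|g_n\|+s_n\|f_n\|\le C\Lambda$. As $a_n\ge1-s_n$, (2.13) gives $\|\Phi\|\ge c\Lambda/n$. Furthermore,
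$$\langle\Phi,x_{n+1}\rangle=(a_n-2\sigma s_n)\langle f_n,u_n\rangle-\langle\Phi,u_{n+1}\rangle=o(\Lambda/n).$$
Since $f_{n+1}$ is the component of $\Phi$ orthogonal to $x_{n+1}$, we obtain
$$\|f_{n+1}\|\ge c\|g_{n+1}\|/n .\tag{2.14}$$
This forces $a_{n+1}>0$. Otherwise $g_{n+1}$ would be parallel to $x_{n+2}$, whose angle with $x_{n+1}$ is $o(1/n)$.

If $a_n=0$ for all large $n$, then $s_n=\rho_{n+1}/\|g_n\|\to\infty$, contrary to (2.10). Hence $a_n>0$ and (2.14) hold for all large $n$, and $s_n=d_n/\|f_n\|^2\le Cn^2$. Since $n^2w_n\to0$, (2.11) gives $1/w_{n+1}\le1/w_n+Cn^2$. Therefore $\|u_n\|\ge w_n\ge cn^{-3}$, a contradiction. □

**Remark 2.2** For this operator, the best parameter sequences reach accuracy $\varepsilon$ in $\Theta(\sigma^{-2}\log^2(1/\varepsilon))$ steps as $\varepsilon\to0$. This is the square of the familiar bound $O(\sigma^{-1}\log(1/\varepsilon))$ for the proximal point method. The proof allows any depth $d_n\le\|g_n\|^2$, so the lower bounds also cover the exact Solodov–Svaiter method [3], for which $d_n=\|g_n\|^2$.

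**Remark 2.3** The second scheme of [1] has $Jx_0$ in place of $Jx_n$ in the definition of $z_n$, with the corresponding change in $H_n$. The computation in Lemma 2.1 applies to it as well, and hence so does Theorem 2.2(i). For $\alpha_n=0$ the two schemes coincide. By Lemma 2.2, the rule (2.3) satisfies the conditions imposed on the parameters and errors in [1, Theorem 2.2].

Finally we allow many zeros. The next theorem covers, for example, the optimality systems of linear and convex quadratic programs.

**Theorem 2.3** *Let $E$ be a Euclidean space, and let $A$ be a maximal monotone operator with a zero whose graph is a finite union of convex polyhedra. Then the sequence generated by (2.1) and (2.3) satisfies $\|x_n-\bar x\|=O(e^{-c\sqrt n})$ for some $c>0$ depending on $A$ and $r$.*

**Proof** The resolvent is piecewise affine. So $x-Q_1^Ax=G(x-\bar x)$ for $x$ near $\bar x$, where $G$ is linear on each of finitely many polyhedral cones $C_i$ covering $E$. Firm nonexpansiveness gives
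$$\langle Gu-Gv,u-v\rangle\ge\|Gu-Gv\|^2\qquad(u,v\in E).\tag{2.15}$$
Let $P$ be the orthogonal projection onto $\bar x^\perp$. Put $\eta(u)=-\langle u,\bar x\rangle$ and
$$S_t=\{u:\eta(u)=t,\ PGu=0\}.$$
By (2.15), $\|Gu\|\le t$ on $S_t$ for $t\ge0$.

*Step 1. There is $\kappa\ge1$ such that, whenever $\eta(u)>0$,*
$$\eta(u)\le\kappa\|Gu\|,\qquad D(u):=\operatorname{dist}(u,S_{\eta(u)})\le\kappa\|PGu\| .\tag{2.16}$$

Since $\bar x$ has least norm, $\eta\le0$ on $G^{-1}0$. Lemma 1.4 on each $C_i$ then gives the first inequality.

For $R$ close to $1$ and $q$ from Lemma 2.4, the vector $u=R\hat q-\bar x$ satisfies $Gu=-(\|q\|-R)\hat q$ and $\eta(u)\ge1-R$. Thus $\|PG(u/\eta(u))\|\le\|P\hat q\|\to0$ as $R\to1$. The image of $\{\eta=1\}$ under $PG$ is a finite union of polyhedra, hence closed. So there is a point $v_1\in S_1$.

Let $v\in S_0$. Then $G$ vanishes on the ray through $v$, and (2.15) gives $\langle Gu,v\rangle\le0$ for all $u$. Also $\langle Gv_1,v\rangle=0$. Hence (2.15) gives $G(v_1+v)=Gv_1$. Thus $v_1+S_0\subset S_1$.

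By homogeneity it suffices to prove the second inequality on $C_i\cap\{\eta=1\}$. If this set meets $S_1$, apply Lemma 1.4. If not, $\|PGu\|$ has a positive lower bound on it. Lemma 1.4 applied to $C_i\cap S_0$ then gives
$$D(u)\le\operatorname{dist}(u,S_0)+\|v_1\|\le C(\|PGu\|+1)\le\kappa\|PGu\| .$$

We also note that $D$ is $(1+\kappa)$-Lipschitz on $\{\eta>0\}$. Indeed, if $v\in S_t$ and $t'>0$, then $v'=v+(t-t')\bar x$ has $\eta(v')=t'$, and $D(v')\le\kappa|t-t'|$ by (2.16).

*Step 2. The shallow cuts.*

Put $u_n=x_n-\bar x$ and $h_n=1-\rho_n$; we may assume $h_n>0$. Lemma 2.1 gives $\|u_n\|^2\le2h_n$ and $h_n\le\eta(u_n)\le2h_n$. For large nonsquare $n$, the last formula of Lemma 2.3 gives
$$u_{n+1}=u_n-t_nPGu_n+O(\|u_n\|\|Gu_n\|),\qquad t_n\to\tfrac12 .$$
Here we used that the projection onto $x_n^\perp$ differs from $P$ by $O(\|u_n\|)$.

Compare $u_n$ with a nearest point of $S_{\eta(u_n)}$ in (2.15). This gives $\|Gu_n\|\le D(u_n)+2h_n$, $\|PGu_n\|\le D(u_n)$, and
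$$D(u_n-t_nPGu_n)^2\le D(u_n)^2-t_n(2-t_n)\|PGu_n\|^2 .$$
By Step 1, there are $\gamma\in(0,1)$ and $C$ such that $D(u_{n+1})\le(1-\gamma)D(u_n)+Ch_n^{3/2}$ for large nonsquare $n$. With $N=(k+1)^2$ and $h=h_{k^2+1}$, it follows that
$$\|PGu_N\|\le D(u_N)=O(e^{-2\gamma k}+h^{3/2}).$$

*Step 3. The full cut.*

Suppose that $h\ge e^{-\gamma k}$ and $h_N\ge h/2$. By (2.16), $g=y_N-x_N=-Gu_N$ has norm at least $h/(2\kappa)$. By Step 2, its component orthogonal to $x_N$ is $O(\sqrt h\,\|g\|)$.

Let $\Delta=\rho_{N+1}-\rho_N\le h$. Then $0\le\langle x_{N+1}-x_N,\hat x_N\rangle\le\Delta$ and $\|x_{N+1}-x_N\|^2\le2\Delta$. Hence
$$\tfrac12\|g\|^2\le\langle x_{N+1}-x_N,g\rangle\le C\sqrt{h\Delta}\,\|g\|,$$
and $\Delta\ge c'h$ for a constant $c'\in(0,1/2)$.

In every case, therefore,
$$h_{(k+1)^2+1}\le\max\{(1-c')h_{k^2+1},\,e^{-\gamma k}\}.$$
So $h_{k^2+1}$ decays geometrically in $k$, and the assertion follows from $\|u_n\|^2\le2h_n$. □

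## References

[1] WEI Li, ZHOU Haiyun. *Projection scheme for zero points of maximal monotone operators in Banach spaces*. J. Math. Res. Exposition, 2008, **28**(4): 994–998.

[2] HAUGAZEAU Y. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thèse, Université de Paris, 1968.

[3] SOLODOV M V, SVAITER B F. *Forcing strong convergence of proximal point iterations in a Hilbert space*. Math. Program., 2000, **87**: 189–202.

[4] KAMIMURA S, TAKAHASHI W. *Strong convergence of a proximal-type algorithm in a Banach space*. SIAM J. Optim., 2002, **13**: 938–945.

[5] NAKAJO K, TAKAHASHI W. *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*. J. Math. Anal. Appl., 2003, **279**: 372–379.

[6] MARTINEZ-YANES C, XU Hongkun. *Strong convergence of the CQ method for fixed point iteration processes*. Nonlinear Anal., 2006, **64**: 2400–2411.

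[7] COMBETTES P L. *The geometry of monotone operator splitting methods*. arXiv:2310.08443.

[8] PANG C H J. *First order constrained optimization algorithms with feasibility updates*. arXiv:1506.08247.

[9] ROCKAFELLAR R T. *Monotone operators and the proximal point algorithm*. SIAM J. Control Optim., 1976, **14**: 877–898.

[10] BROWDER F E. *Existence and approximation of solutions of nonlinear variational inequalities*. Proc. Nat. Acad. Sci. U.S.A., 1966, **56**: 1080–1086.

[11] NESTEROV Y. *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

[12] WIRTH E, KERDREUX T, POKUTTA S. *Acceleration of Frank–Wolfe algorithms with open-loop step-sizes*. Proceedings of AISTATS, 2023.

[13] KINDERMANN S. *A note on the approximate symmetry of Bregman distances*. arXiv:1808.06790.

[14] NILSSON M, GISELSSON P. *The symmetry coefficient of positively homogeneous functions*. arXiv:2504.18296.

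[15] FORZANI L, MALDONADO D. *Properties of the solutions to the Monge–Ampère equation*. Nonlinear Anal., 2004, **57**: 815–829.

[16] HOFFMAN A J. *On approximate solutions of systems of linear inequalities*. J. Res. Nat. Bur. Standards, 1952, **49**: 263–265.
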